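# A DETERMINANT PROOF OF THE BENDERS–VAN NUNEN BOUND ON NON-UNIQUE ASSIGNMENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Benders and van Nunen showed that a basic feasible solution of the relaxed generalized assignment problem has no more split jobs than fully occupied machines. We read this result off one non-zero term of the determinant of the basis. The proof contains no calculation, and it points out a different fully occupied machine for each split job. The same argument proves their bound for a location allocation problem. For non-negative demands it does so without their assumption that each product is stored in each warehouse.

**Key words:** generalized assignment problem, linear programming relaxation, basic solutions, determinants, location allocation.

## 1. INTRODUCTION

The linear programming relaxation of an assignment problem with capacity constraints tends to leave few assignments fractional. Benders and van Nunen [1] explained this for two models: in a basic feasible solution, the non-unique assignments are at most as many as the capacity constraints that hold with equality.

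Their proof classifies the positive variables, counts each class, and compares the total with the size of a basis. A count of this kind occurs earlier in Dantzig and Van Slyke [3]. A second standard argument finds a linear dependence among the fractional assignments and perturbs the solution along it. For recent versions of both, see [5, Propositions 2.2 and 2.3]. Lenstra, Shmoys and Tardos [6] showed in addition that the split jobs can be matched to different machines on which they run. They apply the count to each component of the support graph, and then construct the matching on trees and on trees with one extra edge. That description of the bases goes back at least to Dantzig [2, Chapter 21].

In this note the matching comes first, directly from the definition of a basis, so that no count, perturbation or graph is needed. The only tool is that a non-zero determinant has a non-zero term. Reading such a term as a matching is a classical idea of Frobenius and Kőnig; see also Edmonds [4]. Our contribution is to apply it to the basis with its slack columns included, where it gives the theorems of [1] at once. We know of no earlier proof of these theorems along this line.

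Section 2 treats the generalized assignment problem and section 3 the location allocation problem. Section 4 gives a consequence for rounding and states in what respects the proof is simpler than the earlier ones.

## 2. SPLIT JOBS IN THE RELAXED GENERALIZED ASSIGNMENT PROBLEM

There are $n$ jobs and $m$ machines. Machine $i$ has capacity $b_i$, of which job $j$ would use $a_{ij}$. Let $x_{ij}$ be the fraction of job $j$ placed on machine $i$, and let $s_i$ be the unused capacity. The relaxation minimizes a linear cost subject to

$$\sum_j a_{ij}x_{ij}+s_i=b_i \qquad \text{(the row of machine } i), \tag{1}$$

$$\sum_i x_{ij}=1 \qquad \text{(the row of job } j), \tag{2}$$

with all variables non-negative. The data may be any real numbers. Job $j$ is *split* if $x_{ij}>0$ for at least two machines $i$. Machine $i$ is *fully occupied* if $s_i=0$.

The system has full row rank, since the columns of $s_1,\dots,s_m,x_{11},\dots,x_{1n}$ form a triangular matrix with unit diagonal. As usual, a *basis* is a set of columns forming a non-singular square matrix, and a solution is *basic* if all variables outside some basis are zero. Degenerate solutions are allowed. As in [1], the result concerns basic feasible solutions, optimal or not.

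**Theorem 1**

*In every basic feasible solution of (1)–(2), the number of split jobs is at most the number of fully occupied machines. In fact, each split job $j$ can be given a different fully occupied machine $i$ with $x_{ij}>0$.*

**Proof**

Choose a non-zero term in the permutation expansion of the determinant of the basis. It pairs each basic variable with a different row in which that variable has a non-zero coefficient; say that the variable *owns* this row.

A split job $j$ has at least two positive variables and only one job row, so some positive $x_{ij}$ owns the row of machine $i$. Then $s_i$, which occurs in no other row, is not basic, so machine $i$ is fully occupied. Since a row has only one owner, different jobs get different machines. ∎

Note that all but at most one of the positive variables of a job own machine rows. A job spread over $k$ machines therefore gets at least $k-1$ fully occupied machines to itself. This gives the finer estimate found within the proof in [1]: if $n_2$ split jobs use on average $\lambda$ machines each, and $m_2$ machines are fully occupied, then $(\lambda-1)n_2\le m_2$.

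## 3. SPLIT BUYERS IN THE RELAXED LOCATION ALLOCATION PROBLEM

In the brewery model of [1], products $p$ are made on lines $l$ and reach buyers $b$ through warehouses $w$. Let $y_{plw}$ be the amount of $p$ sent from $l$ to $w$, and let $x_{bw}$ be the fraction of buyer $b$ assigned to $w$. These are the variables TPLW and ASBW of [1].

The data are the demands $d_{bp}$, the unit production times $t_{pl}$, the storage requirements $q_{bw}$, and the upper and lower limits $U_w$ and $V_w$ on the use of each warehouse. With slacks $s_l,u_w,v_w$, the relaxed constraints are

$$\sum_l y_{plw}-\sum_b d_{bp}x_{bw}=0 \qquad \text{(the balance row } (p,w)), \tag{3}$$

$$\sum_{p,w} t_{pl}y_{plw}+s_l=1 \qquad \text{(the row of line } l), \tag{4}$$

$$\sum_b q_{bw}x_{bw}+u_w=U_w,\qquad -\sum_b q_{bw}x_{bw}+v_w=-V_w \qquad \text{(the two rows of warehouse } w), \tag{5}$$

$$\sum_w x_{bw}=1 \qquad \text{(the row of buyer } b), \tag{6}$$

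with all variables non-negative. The system again has full row rank: the columns of the slacks, the $y_{p1w}$ and the $x_{b1}$ can be arranged into a triangular matrix with unit diagonal.

Buyer $b$ is *split* if $x_{bw}>0$ for at least two warehouses. A row of (4) or (5) is *tight* if its slack is zero. Theorem 2 of [1] is case (a) of the following statement.

**Theorem 2**

*Consider a basic feasible solution of (3)–(6), and assume at least one of the following:*

*(a) each warehouse stores each product, that is, $\sum_l y_{plw}>0$ for all $p,w$;*

*(b) all demands $d_{bp}$ are non-negative.*

*Then the number of split buyers is at most the total number of tight line capacities, tight upper warehouse limits and tight lower warehouse limits.*

**Proof**

Define owners by a non-zero term of the determinant of the basis, as before. A row of (4) or (5) that is owned by an $x$- or $y$-variable is tight, since its slack occurs nowhere else and so cannot be basic.

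For each split buyer $b$, choose a positive $x_{bw}$ that does not own the row of $b$. If it owns a warehouse row, give that row to $b$.

Otherwise it owns a balance row $(p,w)$, and thus $d_{bp}\ne0$. Then $y_{plw}>0$ for some $l$. In case (a) this is assumed, and in case (b) it follows from $\sum_l y_{plw}\ge d_{bp}x_{bw}>0$. The balance row of this $y_{plw}$ is already taken, so it owns the row of line $l$. Give that row to $b$.

Each split buyer has now received a tight row, and the row determines the buyer. For a warehouse row, $b$ is read from its owner $x_{bw}$. For a line row, the owner $y_{plw}$ determines the balance row $(p,w)$, whose owner is $x_{bw}$. ∎

By case (b), the bound also covers solutions in which a potential warehouse is left empty or carries only part of the product range.

## 4. CONSEQUENCES AND COMMENTS

Theorem 1 contains the matching used in the rounding theorem of [6]. Suppose that all $a_{ij}\ge0$, and move each split job entirely to the machine given to it. Each machine receives at most one such job, so its load is at most $b_i$ plus the size of one job that it previously carried in part. A machine that was not fully occupied receives none and stays within its capacity. We make no claim about the cost of this assignment.

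For comparison, the shortest earlier proof of the inequality in Theorem 1 that we know is the count of [1] with the average $\lambda$ left out. Every job supplies a positive variable, every split job a second one, and every machine with spare capacity a positive slack. A basis has $n+m$ columns, so $n+n_2+(m-m_2)\le n+m$, and cancelling gives $n_2\le m_2$.

That count takes stock of the whole solution, including the unsplit jobs and the machines with spare capacity, which then cancel out. The proof in section 2 looks at one split job and one machine. It introduces no numerical quantity and manipulates no inequality. For the bare inequality, this is the sense in which it is simpler. It is not shorter than the condensed count, and it uses the non-singularity of the basis where the count uses only its size.

For the matching statement the saving is also one of length. The count on each component and the separate treatment of trees and cycles in [6] are all replaced by the choice of one term of a determinant.
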